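\documentclass[10pt,journal,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb, cite, booktabs, bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\expn}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\psym}{\mathcal{P}_{\text{sym}}}
\newcommand{\pmem}{\mathcal{P}_{\text{mem}}}
\newcommand{\pall}{\mathcal{P}_{\text{all}}}
\renewcommand{\vec}{\bm}

\begin{document}

\title{Asymptotics of Dynamic Fingerprinting:\\ The Capacity for Symmetric Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic fingerprinting the distributor sees the pirate output in real time and may disconnect users. We study the capacity of this game for binary codes under the marking assumption, where the coalition size $c$ is known and the number of users $n$ tends to infinity before $c$ does.

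For unknown attacks that are symmetric in the colluders, we show that the optimal code length for catching the whole coalition is $(\kappa + o(1)) c^2 \ln n$, where $\kappa \approx 1.54$ is given by an explicit integral. Static codes need $2c^2 \ln n$ segments, so the dynamic capacity is about $30\%$ higher. This answers the fingerprinting part of a question of Laarhoven in the model in which it was asked. The optimal encoder gives different biases to different colluders, and the interleaving attack is no longer the strongest attack.

For asymmetric attacks we obtain weaker bounds. Memoryless attacks can be traced with $(2 - \delta) c^2 \ln n$ segments for large $c$ and an absolute constant $\delta > 0$. For arbitrary attacks, the dynamic capacity is strictly higher than the capacity of static bias-based schemes for each fixed $c \geq 2$.
\end{abstract}


\section{Introduction}

\subsection{Fingerprinting}

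\IEEEPARstart{A}{} distributor who wants to trace leaks can prepare two versions of each segment of his content, and hand each of his $n$ users a different sequence of versions. A coalition of $c$ users can respond by splicing their copies together. The basic question is how many segments are needed before the spliced copy gives the colluders away. When the code is fixed in advance and inspected at the end, the answer for large coalitions is $2c^2 \ln n$.

\subsection{Dynamic fingerprinting}

For live content the distributor has two more tools. He can choose the next symbols after seeing the previous pirate output (\emph{feedback}), and he can cut off users whose guilt has been established (\emph{disconnection}). After computing static capacities for a range of symmetric attacks, Laarhoven~\cite[Section V-A]{laarhoven14} asked whether the dynamic capacities in the same model are strictly higher. We show that for unknown attacks they are, and we find the asymptotic ratio.

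\subsection{Model}

The coalition $\mathcal{C}$ is a uniformly random set of $c$ users, and the distributor knows $c$. Each of the $\ell$ segments consists of three steps.

\subsubsection{Encoder}
Every connected user receives a bit. These bits may be arbitrary functions of the earlier pirate output and of the distributor's secret randomness.

\subsubsection{Collusion channel}
The $k$ colluders who are still connected see their bits $X_1, \dots, X_k$ and output a bit $Y$. Given the past, the law of $Y$ depends on the current segment only through these bits. By the marking assumption~\cite{boneh98}, if the bits all agree then $Y$ equals their common value. All channels below satisfy this assumption. We consider three classes of attacks.
\begin{itemize}
\item $\psym$, \emph{symmetric attacks}: $Y = 1$ with probability $\theta_Z$, where $Z = \sum_i X_i$. The vector $\vec{\theta} = (\theta_0, \dots, \theta_k)$ may depend on $k$ and on the past in any way. The attacks of~\cite{laarhoven14} are of this form.
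\item $\pmem$, \emph{memoryless attacks}: for each set of connected colluders there is one fixed channel, not necessarily symmetric, which is used independently in each segment.
\item $\pall$: all attacks.
\end{itemize}
The distributor knows the class but not the attack.

\subsubsection{Decoder}
After seeing $Y$ the distributor may accuse users, who are then disconnected for good. He wins if after $\ell$ segments the set of accused users is exactly $\mathcal{C}$.

\subsubsection*{Capacities}
For fixed $c$, let $\tau(\mathcal{P})$ be the infimum of all $\tau$ for which $\ell = \tau \ln n$ segments allow the distributor to win with probability tending to $1$ as $n \to \infty$, uniformly over $\mathcal{P}$. The dynamic capacity in bits is $C^d(\mathcal{P}) = 1/(\tau(\mathcal{P}) \ln 2)$. Unless stated otherwise, mutual information and the binary relative entropy $d(\cdot \| \cdot)$ are in nats.

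\subsection{Related work}

Tardos~\cite{tardos03} found the optimal order $c^2 \ln n$ of the static code length. His codes are \emph{bias-based}: in each segment a bias $P$ is drawn from a distribution $\mu$, and all users receive independent bits with mean $P$. Following work of Moulin~\cite{moulin08} and of Amiri and Tardos~\cite{amiri09}, Huang and Moulin~\cite[Theorems 1 and 3]{huang12} showed that the optimal length of static bias-based schemes is $\ell \sim (c/J_c) \ln n$, where
\begin{align}
J_k = \max_{\mu} \min_{\text{channels}} I(X_1, \dots, X_k; Y | P). \label{eq:J}
\end{align}
This applies both to catching one colluder and, for symmetric channels, to catching all of them. Under a regularity assumption they showed that $c/J_c \sim 2c^2$, with the arcsine distribution and the interleaving attack $\theta_z = z/c$ as optimal strategies.

Dynamic tracing goes back to Fiat and Tassa~\cite{fiat01}, and Tassa~\cite{tassa05} gave a binary scheme. The dynamic Tardos scheme of Laarhoven et al.~\cite{laarhoven13} (see also Steinke and Ullman~\cite{steinke15}) catches all of at most $k$ colluders in $O(k^2 \ln n)$ segments with vanishing error probability, for any attack. Closest to our work is~\cite{laarhoven15}, which finds that disconnections do not lower the asymptotic length $2c^2 \ln n$ for bias-based codes generated in advance, and which leaves adaptive encoders open. Feedback is known to help on multiple-access channels by letting the senders cooperate~\cite{gaarder75}. The gains below have a different source, namely the order in which colluders are caught.

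\subsection{Contributions and outline}

Our main result (Theorem~\ref{thm:main}) is that $\tau(\psym) \sim \kappa c^2$ as $c \to \infty$, where
\begin{align}
\kappa = \frac{8}{\pi^2} \left(\int_0^1 \frac{\ln(1/m) \, dm}{\sqrt{1 - m^2 + 2m^2 \ln m}}\right)^2 \approx 1.54. \label{eq:kappa}
\end{align}
The lower bound holds for all encoders and decoders. The upper bound is attained by a scheme that keeps one score per user. We prove this in Section~\ref{sec:sym}, where we also solve the symmetric game with feedback but without disconnections. Section~\ref{sec:asym} treats asymmetric attacks, for which we prove strict gains but do not determine the capacity. Table~\ref{tab:results} lists the results. Sections~\ref{sec:disc} and~\ref{sec:open} contain a discussion and open problems.

\begin{table*}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Optimal lengths of binary codes, for $n \to \infty$ followed by $c \to \infty$. The last row holds for each fixed $c \geq 2$.\label{tab:results}}
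\centering
\begin{tabular}{llllll} \toprule
Distributor & Attacks & Colluders caught & $\ell / \ln n$ & Capacity & Reference \\ \midrule
static, bias-based & symmetric & all & $2c^2$ & $0.72/c^2$ & \cite{huang12} \\
feedback only & $\psym$ & all & $2c^2$ & $0.72/c^2$ & Proposition~\ref{prop:alpha} \\
feedback only & $\psym$ & fraction $\alpha$ & $2(\alpha + \frac{2}{\pi}(1 - \alpha))^2 c^2$ & $0.72/c^2$ to $1.78/c^2$ & Proposition~\ref{prop:alpha} \\ \midrule
dynamic & $\psym$ & all & $\kappa c^2 \approx 1.54 c^2$ & $0.94/c^2$ & Theorem~\ref{thm:main} \\
dynamic & $\pmem$ & all & between $\kappa c^2$ and $(2 - \delta) c^2$ & & Proposition~\ref{prop:mem} \\
dynamic & $\pall$ & all & less than $c/J_c$ & & Proposition~\ref{prop:all} \\ \bottomrule
\end{tabular}
\end{table*}


\section{Symmetric attacks}
\label{sec:sym}

Smaller coalitions leak more information per segment, so it pays to catch some colluders early. We therefore rank the connected colluders from $1$ to $k$, and value evidence against higher ranks more. We first solve the resulting weighted game for a single segment.

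A \emph{profile} is a nondecreasing function $w: [0,1] \to [0,1]$ with $\bar{w} = \int_0^1 w > 0$. Rank $i$ has weight $w_i = w(i/k)$. Define
\begin{align}
V(p) &= \max_b \int_0^1 w(u) b(u) (1 - b(u)) \, du, \label{eq:V} \\
\Lambda &= \int_0^1 \frac{dp}{\sqrt{V(p)}}, \qquad H = \frac{\pi^2}{2 \Lambda^2},
\end{align}
where the maximum is over all $b: [0,1] \to [0,1]$ with $\int_0^1 b = p$. Taking $b \equiv p$ gives $V(p) \geq \bar{w} p(1 - p)$, so $\Lambda$ is finite.

To solve~\eqref{eq:V}, take $m \in [-1,1]$ and maximize $w(u) b(1 - b) - mb$ for each $u$. For $m \neq 0$ the maximizer is $\frac{1}{2}(1 - m/w(u))$, clipped to $[0,1]$. For $m = 0$ we take $\frac{1}{2}$ where $w > 0$ and a constant where $w = 0$. Let $m$ decrease from $1$ to $-1$, and at $m = 0$ let this constant increase from $0$ to $1$. Then $\int b$ increases continuously from $0$ to $1$. We obtain maximizers $b(u,p)$ of~\eqref{eq:V} that are monotone in $u$ and nondecreasing in $p$, with multipliers $m = m(p)$.

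Since $V(p') \leq V(p) + m(p)(p' - p)$, the function $V$ is $1$-Lipschitz, and $V(0) = V(1) = 0$. For $x \in \{0,1\}$ and $b = b(u,p)$ we also have
\begin{align}
w(u)(x - b)^2 \leq w(u) b(1 - b) + m \cdot (x - b). \label{eq:kkt}
\end{align}
Indeed, $(x - b)^2 = b(1 - b) + (1 - 2b)(x - b)$, and the optimality of $b$ gives $(w(u)(1 - 2b) - m)(x - b) \leq 0$.

\subsection{The game for one segment}

The next two lemmas show that the weighted game has value about $H/k$. As in~\cite{huang12}, we describe a probability $\sin^2 \phi$ by its angle $\phi$. Order terms in this subsection are for $k \to \infty$ with all other parameters fixed.

\subsubsection{The attack}

We construct an attack whose output can be imitated well without any one colluder's bit, whichever bits the distributor sends.

\begin{lemma} \label{lem:attack}
Fix a profile and $\eps > 0$. For large $k$ there are a symmetric channel $\vec{\theta}$ and functions $q_i: \{0, \dots, k-1\} \to (0,1)$ such that for every $x \in \{0,1\}^k$, with $z = \sum_i x_i$,
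\begin{align}
\sum_{i=1}^k w_i \, d(\theta_z \| q_i(z - x_i)) \leq (1 + \eps) \frac{H}{k}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $\eta > 0$ and let $\phi(p) = \gamma \int_0^p (V + \eta)^{-1/2}$, with $\gamma$ chosen so that $\phi(1) = \pi/2$. Then $\phi'$ is Lipschitz and lies between two positive constants. Also $2\gamma^2 \to H$ as $\eta \to 0$. Let $\beta_i(z')$ be $b(i/k, z'/k)$ clipped to $[1/k, 1 - 1/k]$, and put
\begin{align*}
\theta_z = \sin^2 \phi\Big(\frac{z}{k}\Big), \quad q_i(z') = \sin^2 \phi\Big(\frac{z' + \beta_i(z')}{k}\Big).
\end{align*}

Fix $x$, and write $p = z/k$ and $\beta_i = \beta_i(z - x_i)$. Sum~\eqref{eq:kkt} over $u = i/k$. By monotonicity in $u$, the Riemann sums have error $O(1/k)$ uniformly in $p$, so
\begin{align*}
\frac{1}{k} \sum_i w_i \big(x_i - b(i/k, p)\big)^2 \leq V(p) + O(1/k).
\end{align*}
For $z \geq 1$ the differences $b(i/k, p) - b(i/k, p - 1/k)$ are nonnegative and sum to $O(1)$. Hence $\sum_i |\beta_i - b(i/k,p)| = O(1)$ for every $z$, and the same bound holds with $\beta_i$ in place of $b(i/k,p)$.

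The angles of $\theta_z$ and $q_i(z - x_i)$ differ by an amount $\Delta_i \leq (\phi'(p) + O(1/k)) |x_i - \beta_i| / k$. Therefore
\begin{align}
k \sum_i w_i \Delta_i^2 \leq \gamma^2 \frac{V(p)}{V(p) + \eta} + O(1/k). \label{eq:angles}
\end{align}
We now use the elementary inequality $t \ln t - t + 1 \leq (2 + \ln R)(\sqrt{t} - 1)^2$, valid for $R \geq 1$ and $0 \leq t \leq R$ (cf.~\cite{yang98}). If $R$ bounds the likelihood ratios of both outputs, it gives
\begin{align*}
d(\theta_z \| q_i(z - x_i)) &\leq (2 + \ln R)(2 - 2\cos \Delta_i) \\
&\leq (2 + \ln R) \Delta_i^2.
\end{align*}

If $\sqrt{k} \leq z \leq k - \sqrt{k}$, then both angles are at distance $\Omega(k^{-1/2})$ from $0$ and $\pi/2$. We may then take $R = 1 + O(k^{-1/2})$, and $k$ times the weighted sum of divergences is at most $2\gamma^2 + o(1)$. For the other $z$, the clipping allows $R = O(k^4)$, while $V(p) \leq k^{-1/2}$. By~\eqref{eq:angles} the same quantity is then $O(k^{-1/2} \ln k)$. Taking $\eta$ small completes the proof.
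\end{IEEEproof}

\subsubsection{The encoder}

For the matching bound we draw a secret parameter $p$, and give rank $i$ an independent bit with mean $b_i(p)$. A \emph{score} for rank $i$ is a bounded function $f_i(x,y,p)$ with
\begin{align}
b_i(p) e^{f_i(1,y,p)} + (1 - b_i(p)) e^{f_i(0,y,p)} \leq 1 \label{eq:score}
\end{align}
for all $y$ and $p$. Our scores are approximate log-likelihood ratios for the worst-case attack, following the approach of~\cite{abbe10, oosterwijk13, laarhoven14b}.

\begin{lemma} \label{lem:encoder}
Fix a profile and $\eps > 0$. For large $k$ there are a distribution of $p$, biases $b_i(p)$ and scores $f_i$ such that for every symmetric channel,
\begin{align}
\expn \sum_{i=1}^k w_i f_i(X_i, Y, p) \geq (1 - \eps) \frac{H}{k}.
\end{align}
For $w \equiv 1$ we have $H = \frac{1}{2}$, the biases and scores do not depend on $i$, and the bound holds for asymmetric channels too.
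\end{lemma}

\begin{IEEEproof}
\emph{Smoothing.} We first find $\eta > 0$ and a smooth function $g(u,p)$ with the following properties. It vanishes for $p \notin [\eta, 1 - \eta]$, and it satisfies $\int g \, du = 0$ and $0 < p + g < 1$ for $0 < p < 1$. Moreover, for
\begin{align*}
\tilde{V}(p) = \int_0^1 w \, (p + g)(1 - p - g) \, du,
\end{align*}
the integral $\tilde{\Lambda} = \int_0^1 \tilde{V}^{-1/2}$ is as close to $\Lambda$ as we like.

To do so, fix a small $\xi > 0$. For each $p_0 \in [2\eta, 1 - 2\eta]$, approximate $b(\cdot, p_0) - p_0$ in $L^1$ by a smooth function $g_0$ with mean zero and $0 < p_0 + g_0 < 1$. For $p$ near $p_0$, the function $p + g_0$ is then feasible in~\eqref{eq:V} with value at least $(1 - \xi) V(p)$. Glue finitely many such $g_0$ by a smooth partition of unity in $p$, using the zero function on $[0, 2\eta) \cup (1 - 2\eta, 1]$. By concavity, $\tilde{V} \geq (1 - \xi) V$ on $[2\eta, 1 - 2\eta]$, and $\tilde{V} \geq (1 - \xi) \bar{w} p(1 - p)$ everywhere. Thus $\Lambda \leq \tilde{\Lambda} \leq (1 - \xi)^{-1/2} (\Lambda + O(\sqrt{\eta}))$, as required.

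\emph{Construction.} Fix a small $\zeta > 0$. Draw $p$ with density $\rho = \tilde{V}^{-1/2}/\tilde{\Lambda}$, and set
\begin{align*}
b_i &= p + g(i/k, p), & \gamma &= (\pi/2 - 2\zeta)/\tilde{\Lambda}, \\
v_i &= b_i(1 - b_i), & \phi(p) &= \zeta + \gamma \textstyle\int_0^p \tilde{V}^{-1/2}.
\end{align*}
Let $s_1 = 2\phi' \cot \phi$ and $s_0 = -2\phi' \tan \phi$ on the interval $K = [k^{-3/2}, 1 - k^{-3/2}]$, and let $s_0 = s_1 = 0$ outside $K$. Define
\begin{align}
f_i(x,y,p) = \ln\left(1 + \frac{(x - b_i) s_y}{k}\right).
\end{align}
The fraction is $O(k^{-1/4})$, and~\eqref{eq:score} holds with equality.

Let $G(p) = \pr(Y = 1 | p)$. This probability is a multilinear function of $b_1, \dots, b_k$. Write $D_i$, $D_{ij}$ and $D_{ijl}$ for its partial derivatives in distinct variables, so that $G' = \sum_i b_i' D_i$ and $\expn[(X_i - b_i) Y | p] = v_i D_i$. With $T = \frac{1}{k} \sum_i w_i (X_i - b_i)^2$, expanding the logarithm gives
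\begin{align}
k \sum_i w_i \expn[f_i | p] \geq{} & (s_1 - s_0) \sum_i w_i v_i D_i \notag \\
& - \big(\tfrac{1}{2} + o(1)\big) \expn[T s_Y^2 | p]. \label{eq:expand}
\end{align}
We claim that after integrating against $\rho$, we may replace $T$ by $\tilde{V}$ and $\sum_i w_i v_i D_i$ by $\tilde{V} G'$, with errors $o(1)$ uniformly in $\vec{\theta}$.

\emph{The quadratic term.} The ratio $\expn[|T - \tilde{V}| \mid p] / \tilde{V}$ does not depend on $\vec{\theta}$. It is bounded, and it tends to $0$ for each $p \in (0,1)$ by the law of large numbers. Since $s_y^2 \tilde{V}$ is bounded, dominated convergence applies.

\emph{The linear term.} Outside $[\eta, 1 - \eta]$ all $b_i$ equal $p$, so by symmetry all $D_i$ equal $G'/k$. There $\sum_i w_i v_i D_i$ is $\tilde{V} G'$ times a constant $1 + O(1/k)$. The function $\rho (s_1 - s_0) \tilde{V}$ has bounded variation and $0 \leq G \leq 1$, so integration by parts bounds the error by $O(1/k)$.

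On $[\eta, 1 - \eta]$ the biases are bounded away from $0$ and $1$. As the channel is symmetric, a partial derivative of order $r \leq 3$ is the expected $r$th difference of $\vec{\theta}$ at the sum of the other $k - r$ bits. Split these bits into $r$ blocks of nearly equal size. Each block sum has a unimodal law with largest mass $O(k^{-1/2})$, so the first difference of this law has $\ell_1$-norm $O(k^{-1/2})$. Moving one difference onto each block shows that the derivative is $O(k^{-r/2})$.

Symmetry also gives $D_i - D_1 = (b_1 - b_i) D_{1i}$ for $i \geq 2$, and $D_{1i} - D_{12} = (b_2 - b_i) D_{12i} = O(k^{-3/2})$ for $i \geq 3$. Since $\sum_i b_i' = k + O(1)$, it follows that
\begin{align*}
\frac{d}{dp} D_1 = \sum_{i \geq 2} b_i' D_{1i} = k D_{12} + O(k^{-1/2}).
\end{align*}
Put $e_i = w_i v_i - \tilde{V} b_i'$, so that $\sum_i e_i = O(1)$, and put $E = \frac{1}{k} \sum_i e_i (b_1 - b_i)$. The error to be estimated is
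\begin{align*}
\sum_i e_i D_i &= D_1 \sum_i e_i + \sum_{i \geq 2} e_i (b_1 - b_i) D_{1i} \\
&= E \cdot \frac{d}{dp} D_1 + O(k^{-1/2}).
\end{align*}
On $[\eta, 1 - \eta]$, the function $\rho (s_1 - s_0) E$ and its derivative are bounded uniformly in $k$. As $D_1 = O(k^{-1/2})$, integration by parts shows that the integrated error is $O(k^{-1/2})$. This proves the claim.

\emph{The main term.} Up to $o(1)$, the right hand side of~\eqref{eq:expand} now integrates to $2\gamma/\tilde{\Lambda}$ times the integral over $K$ of
\begin{align*}
(\cot \phi + \tan \phi) G' - \phi' \big(G \cot^2 \phi + (1 - G) \tan^2 \phi\big).
\end{align*}
This expression is the derivative of $G \cot \phi - (1 - G) \tan \phi + \phi$. By the marking assumption, $G \leq k^{-1/2}$ at the left end of $K$ and $G \geq 1 - k^{-1/2}$ at the right end. The integral therefore equals $\pi/2 + 2(\tan \zeta - \zeta) + o(1)$ for every $\vec{\theta}$. We conclude that
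\begin{align*}
k \, \expn \sum_i w_i f_i \geq \pi \gamma / \tilde{\Lambda} - o(1),
\end{align*}
and $\pi \gamma / \tilde{\Lambda}$ can be made arbitrarily close to $H$.

Finally, for $w \equiv 1$ we have $V = p(1 - p)$ and $\Lambda = \pi$, and we take $g = 0$. The expected sum of the scores is then unchanged if a channel is averaged over all permutations of its inputs, which makes it symmetric.
\end{IEEEproof}

\subsection{From segments to schemes}

From now on $c$ is fixed while $n \to \infty$, and $\ell = O(\ln n)$.

\subsubsection{Lower bounds}

We use the standard device of comparing the real attack with one that leaves out a colluder, as in~\cite{tardos03}.

\begin{lemma} \label{lem:change}
Suppose the attack uses a fixed symmetric channel $\vec{\theta}^{(k)}$ whenever $k$ colluders are connected, and the distributor accuses at most $c$ users. Fix functions $q^{(k)}: \{0, \dots, k-1\} \to (0,1)$. With probability tending to $1$, every accused colluder $j$ satisfies
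\begin{align}
\sum_t d\big(\theta^{(k_t)}_{Z_t} \, \big\| \, q^{(k_t)}(Z_t - X_{j,t})\big) \geq (1 - o(1)) \ln n, \label{eq:change}
\end{align}
where $t$ runs over the segments up to his accusation, and $k_t$, $Z_t$ and $X_{j,t}$ are the values in segment $t$.
\end{lemma}

\begin{IEEEproof}
List the colluders in random order and consider the $j$th. In a second experiment, generate each output by applying $q^{(k)}$ to the sum of the bits of the other connected colluders, where $k - 1$ is their number. Given the other colluders, the accusations are now independent of the identity of colluder $j$. He is thus accused with probability at most $c/(n - c + 1)$.

Let $L$ be the log-likelihood ratio of the real experiment to the second one, stopped at his accusation. The real probability that he is accused while $L \leq \ln n - \ln \ln n$ is at most $\frac{n}{\ln n} \cdot \frac{c}{n - c + 1} \to 0$. In the real experiment, $L$ differs from the sum in~\eqref{eq:change} by a martingale with bounded increments, which is $o(\ln n)$ by Azuma's inequality. A union bound over $j$ finishes the proof.
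\end{IEEEproof}

\subsubsection{Upper bounds}

Assign the users independently and uniformly to $N$ \emph{buckets}. The colluders land in distinct buckets except with probability at most $c^2/N$, and we assume that they do. The leading terms of our code lengths do not depend on $N$, so we may fix $N$ while $n \to \infty$ and let it grow afterwards. ``With high probability'' refers to this order of limits. We rank the connected colluders by the numbers of their buckets.

Except in Section~\ref{sec:all}, each user receives independent bits with the bias of his bucket, and is accused once his total score exceeds $\ln n + \ln \ln n$. By~\eqref{eq:score}, the exponential of an innocent user's total is a nonnegative supermartingale. Ville's maximal inequality then bounds the probability of any false accusation by $1/\ln n$, as in the sequential test of~\cite{laarhoven15}. So we may assume that the distributor knows $k$. A colluder's total never exceeds $(1 + o(1)) \ln n$ under this rule.

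\begin{lemma} \label{lem:potential}
Let $0 \leq a_1 \leq \dots \leq a_c$. Suppose that connected colluders receive bounded scores, and that no colluder's total ever exceeds $M = O(\ln n)$. Suppose also that whenever $k > k_0$ colluders are connected, the scores $f_i$ of the ranks satisfy $\expn \sum_{i \leq k} a_i f_i \geq 1$ given the past. Then with high probability at most $k_0$ colluders remain after $M \sum_i a_i + o(\ln n)$ segments.
\end{lemma}

\begin{IEEEproof}
Let $S_i$ be the total score of the colluder who currently has rank $i$, and let $\Phi = \sum_{i \leq k} a_i (M - S_i) \geq 0$. A segment lowers $\Phi$ by $\sum_{i \leq k} a_i f_i$. A disconnection removes a nonnegative term and lowers some ranks, so it does not raise $\Phi$. The sum of $\sum_{i \leq k} a_i f_i$ over the first $t$ segments is therefore at most the initial value $M \sum_i a_i$. By Azuma's inequality, with high probability this sum is at least $t - o(\ln n)$ as long as $k > k_0$.
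\end{IEEEproof}

The last $k_0$ colluders can always be caught in $O(k_0^2 \ln n)$ further segments by the scheme of~\cite{laarhoven13}. Our $k_0$ will not depend on $c$, so this cost is negligible for large $c$.

\subsection{Feedback with disconnections}

For catching the whole coalition, the right profile is $w(u) = u$. For $p \leq \frac{1}{2}$ we have $m \in [0,1]$ and $b(u,p) = \frac{1}{2} \max(1 - m/u, 0)$, which gives
\begin{align*}
p = \frac{1 - m + m \ln m}{2}, \quad V = \frac{1 - m^2 + 2m^2 \ln m}{8}.
\end{align*}
Since $V(1 - p) = V(p)$ and $dp = \frac{1}{2} \ln m \, dm$, we find $\Lambda^2/\pi^2 = \kappa$ with $\kappa$ as in~\eqref{eq:kappa}, and so $H = 1/(2\kappa)$. The decimal value in~\eqref{eq:kappa} comes from numerical integration, but the inequality $\kappa < 2$ does not. For $p \notin \{0, \frac{1}{2}, 1\}$ the unique maximizer is not constant, so $V(p) > \frac{1}{2} p(1 - p)$ and hence $\Lambda < \pi \sqrt{2}$.

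\begin{theorem} \label{thm:main}
For the binary dynamic game with symmetric attacks, $\tau(\psym) = (\kappa + o(1)) c^2$ as $c \to \infty$. Equivalently,
\begin{align}
C^d(\psym) = \frac{1 + o(1)}{\kappa c^2 \ln 2} \approx \frac{0.94}{c^2}.
\end{align}
The lower bound on the length holds already for a known attack that is both symmetric and memoryless.
\end{theorem}

\begin{IEEEproof}
Fix $\eps > 0$, and let $k_0$ be such that Lemmas~\ref{lem:attack} and~\ref{lem:encoder} hold with $w(u) = u$ for all $k > k_0$. Note that $k w_i = i$.

\emph{Lower bound.} When $k > k_0$ colluders are connected, they use the channel of Lemma~\ref{lem:attack}, with associated functions $q_i^{(k)}$. For $k \leq k_0$ they use the interleaving attack. Set $q_i^{(k)} \equiv \frac{1}{2}$ if $k \leq k_0$ or $i > k$. A distributor who accuses more than $c$ users has lost, so we may apply Lemma~\ref{lem:change} to each of the $c$ families $(q_i^{(k)})_k$. With probability tending to $1$, the bound~\eqref{eq:change} holds simultaneously for all accused colluders and all these families.

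Suppose that this happens and that the distributor wins. Number the colluders in reverse order of accusation, breaking ties arbitrarily. In every segment the connected colluders are then $1, \dots, k$ for some $k$. For each $i > k_0$, take~\eqref{eq:change} for colluder $i$ and family $i$, and multiply it by $i$. When we add these inequalities, each segment contributes at most $(1 + \eps) H$ to the left hand side, by Lemma~\ref{lem:attack}. Hence
\begin{align*}
(1 + \eps) H \ell \geq (1 - o(1)) \ln n \sum_{i = k_0 + 1}^c i.
\end{align*}
Letting $c \to \infty$ and then $\eps \to 0$ gives the lower bound.

\emph{Upper bound.} We first locate the guilty buckets, using $\lceil \sqrt{\ln n} \rceil$ segments. In each of these, draw $p$ uniformly from $[\frac{1}{4c}, 1 - \frac{1}{4c}]$, and give all users of a bucket one common bit $X$ with mean $p$, independently across buckets. Given the past and $p$, the statistic $(X - p) Y / (p(1 - p))$ has mean $0$ for an innocent bucket. For a guilty bucket, symmetry shows that its mean is $G'(p)/c$, where $G(p)$ is the conditional probability that $Y = 1$. By the marking assumption $G(\frac{1}{4c}) \leq \frac{1}{4}$ and $G(1 - \frac{1}{4c}) \geq \frac{3}{4}$, so the average of this mean over $p$ is at least $\frac{1}{2c}$. By Azuma's inequality the guilty buckets are identified with high probability.

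The distributor now knows the rank of each guilty bucket at all times. While $k > k_0$, he gives the users in the bucket of rank $i$ the biases and scores of Lemma~\ref{lem:encoder}. All other users receive the bit $0$ and no score. By Lemma~\ref{lem:potential} with $a_i = i/((1 - \eps) H)$, followed by the scheme of~\cite{laarhoven13},
\begin{align*}
\tau(\psym) \leq \frac{c(c + 1)}{2(1 - \eps) H} + O(k_0^2).
\end{align*}
Since $1/(2H) = \kappa$, this matches the lower bound.
\end{IEEEproof}

The attacks in the proof approach the curve
\begin{align*}
\theta_z = \sin^2\left(\frac{\pi}{2\Lambda} \int_0^{z/k} \frac{dp}{\sqrt{V(p)}}\right).
\end{align*}
As a function of $z/k$, it has slope about $1.14$ in the middle and $1/\kappa \approx 0.65$ at the ends. The interleaving attack is strictly weaker. Against it, the distributor can send zeros to all but one guilty bucket, which leaves a Z-channel of capacity $(1 + o(1))/(ek)$. Catching the colluders one at a time in this way takes about $\frac{e}{2} c^2 \ln n \approx 1.36 c^2 \ln n$ segments.

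\subsection{Feedback without disconnections}

Now suppose that the encoder is still adaptive, but that all accusations are made at the end. The same lemmas give the price of any fixed share of the coalition.

\begin{proposition} \label{prop:alpha}
Fix $\alpha \in (0,1]$. Against $\psym$ and without disconnections, the optimal length for accusing at least $\alpha c$ colluders and no innocent user satisfies
\begin{align}
\frac{\ell}{\ln n} \sim 2 \Big(\alpha + \frac{2}{\pi}(1 - \alpha)\Big)^2 c^2
\end{align}
as $n \to \infty$ and then $c \to \infty$.
\end{proposition}

\begin{IEEEproof}
Let $w$ be the indicator of $(1 - \alpha, 1]$, so that $\lceil \alpha c \rceil$ ranks have weight $1$. Then $V(p) = p(1 - p/\alpha)$ for $p \leq \alpha/2$, $V(p) = \alpha/4$ for $\alpha/2 \leq p \leq \frac{1}{2}$, and $V(1 - p) = V(p)$. Hence $\Lambda = \pi \sqrt{\alpha} + 2(1 - \alpha)/\sqrt{\alpha}$, and the claimed value is $\alpha c^2 / H$.

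For the lower bound, use Lemma~\ref{lem:attack} with $k = c$. If the distributor wins, give the ranks of weight $1$ to accused colluders and add the inequalities~\eqref{eq:change} as before. This gives $(1 + \eps) H \ell / c \geq (1 - o(1)) \alpha c \ln n$.

For the upper bound, locate the guilty buckets as before and select $\lceil \alpha c \rceil$ of them. In each segment apply Lemma~\ref{lem:encoder}, giving the selected buckets the ranks of weight $1$ in a fresh random order. Each selected colluder has conditional expected score at least $(1 - \eps) H / (c \lceil \alpha c \rceil)$ per segment, and Azuma's inequality completes the proof.
\end{IEEEproof}

For $\alpha = 1$ the constant is $2$. In particular no static code, bias-based or not, can match Theorem~\ref{thm:main}.


\section{Asymmetric attacks}
\label{sec:asym}

\subsection{Memoryless attacks}

A memoryless coalition can change its channel only when someone is disconnected. We show that any fixed channel either leaks more than necessary, or can be steered against almost half of the coalition. For independent inputs with biases $\vec{b} = (b_1, \dots, b_k)$, write $I_j(\vec{b}) = I(X_j; Y)$.

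\begin{lemma} \label{lem:dichotomy}
There is an $\eps > 0$ such that for large $c$, every channel with $k \leq c$ inputs admits a vector $\vec{b}$ for which at least one of the following holds:
\begin{enumerate}
\item[(a)] $\sum_j I_j(\vec{b}) \geq (1 + \eps)/(2c)$;
\item[(b)] $I_j(\vec{b}) \geq 0.9/c^2$ for at least $0.45c$ indices $j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Otherwise there is a sequence of channels, with $c \to \infty$, for which (b) always fails and $\max_{\vec{b}} \sum_j I_j(\vec{b}) \leq (1 + o(1))/(2c)$. Let $\Gamma(\vec{b}) = \pr(Y = 1)$ and $D_j = \partial \Gamma / \partial b_j$, which does not depend on $b_j$. Pinsker's inequality gives
\begin{align}
\sum_j b_j (1 - b_j) D_j^2 = O(1/c). \label{eq:pinsker}
\end{align}
So if $b_j$ and $\Gamma$ stay away from $0$ and $1$, then $D_j \to 0$ and
\begin{align}
I_j = (1 + o(1)) \frac{b_j (1 - b_j) D_j^2}{2 \Gamma (1 - \Gamma)}. \label{eq:quad}
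\end{align}

Let $G(p) = \Gamma(p, \dots, p)$, so that $(G')^2 \leq c \sum_j D_j^2$. By~\eqref{eq:pinsker} we have $|G'| = O((p(1 - p))^{-1/2})$. Along a subsequence, $G$ thus converges uniformly to a continuous function $G_\infty$ with $G_\infty(0) = 0$ and $G_\infty(1) = 1$. Applying~\eqref{eq:quad} where $0 < G_\infty < 1$ shows that $\arcsin \sqrt{G_\infty}$ is $1$-Lipschitz as a function of $\arcsin \sqrt{p}$. This forces $G_\infty(p) = p$.

Fix a small $p_0 > 0$. By the mean value theorem, there is a $p \in [p_0, 2p_0]$ with $G'(p) \geq 1 - o(1)$. Let $A$ be a uniformly random set of indices, and set $b_j = 2p$ on $A$ and $b_j = 0$ elsewhere. By multilinearity, $\expn \Gamma = G(p)$ and $\expn \sum_{j \in A} D_j = G'(p)/2$.

By~\eqref{eq:pinsker}, the sum $c \sum_{j \in A} D_j^2$ is bounded. Since $D_j$ is independent of whether $j \in A$, we get $\expn \sum_j D_j^2 = O(1/c)$. The Efron--Stein inequality gives $\operatorname{Var} \Gamma \leq p^2 \expn \sum_j D_j^2 \to 0$. So with probability tending to $1$ we have $\Gamma = p + o(1)$, and then~\eqref{eq:quad} gives
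\begin{align}
I_j = (1 + o(1)) \frac{1 - 2p}{1 - p} D_j^2 \qquad (j \in A). \label{eq:onA}
\end{align}
The bound on $\sum_j I_j$ now yields $\expn \, c \sum_{j \in A} D_j^2 \leq \frac{1}{2} + O(p_0) + o(1)$. Expanding the square, we obtain
\begin{align*}
\expn \frac{1}{c} \sum_{j \in A} (c D_j - 1)^2 \leq O(p_0) - \frac{1 - k/c}{2} + o(1),
\end{align*}
with an absolute constant in $O(p_0)$. In particular $k/c \geq 1 - O(p_0) - o(1)$. If $p_0$ is small, Markov's inequality provides a set $A$ that satisfies~\eqref{eq:onA} and has at least $0.45c$ members with $c D_j \geq 0.99$. Then (b) holds, a contradiction.
\end{IEEEproof}

\begin{proposition} \label{prop:mem}
There is an absolute constant $\delta > 0$ such that for large $c$,
\begin{align}
(\kappa - o(1)) c^2 \leq \tau(\pmem) \leq (2 - \delta) c^2.
\end{align}
\end{proposition}

\begin{IEEEproof}
The lower bound is part of Theorem~\ref{thm:main}. For the upper bound, call the scheme of Lemma~\ref{lem:encoder} with $w \equiv 1$ the \emph{uniform scheme}. By Lemma~\ref{lem:potential} and~\cite{laarhoven13}, it catches $k$ colluders in $(2 + o(1)) k^2 \ln n$ segments for large $k$, against any attack.

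At the start and after each disconnection, the distributor can learn the current channel as a function of the buckets. He gives each bucket a common bit, and repeats each of the $2^N$ patterns $\lceil \sqrt{\ln n} \rceil$ times. This takes $o(\ln n)$ segments and has error $o(1)$ with high probability. Clip the estimates to $[\xi, 1 - \xi]$. For given biases of the buckets, use the scores $\ln(\hat{\pr}(y|x)/\hat{\pr}(y))$ computed from the clipped channel. They satisfy~\eqref{eq:score}, and the mean score of colluder $j$ is arbitrarily close to $I_j(\vec{b})$, uniformly in $\vec{b}$, if $\xi$ is small and $n$ is large. So the distributor can find and use a vector as in Lemma~\ref{lem:dichotomy}, up to errors that are as small as we like for fixed $c$.

During the first $t_0 = 0.1 c^2 \ln n$ segments he uses vectors of type (a), choosing a new one after each disconnection. Suppose that at some point he only finds one of type (b). He then resets the scores and uses that vector for $1.12 c^2 \ln n$ segments, postponing all accusations until the end so that the channel stays fixed. This catches at least $0.45c$ colluders. The uniform scheme catches the others in at most $0.61 c^2 \ln n$ segments, for a total of at most $(1.83 c^2 + o(1)) \ln n$.

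Otherwise he switches to the uniform scheme at time $t_0$, keeping the scores. The sum of all colluders' scores has drift essentially $(1 + \eps)/(2c)$ or more before $t_0$. Afterwards it has drift at least $(1 - \eps')/(2c)$ while $k > k_0(\eps')$. This sum never exceeds $(c + o(1)) \ln n$. For $\eps'$ small enough, at most $k_0$ colluders therefore remain after $(2 - \eps/20) c^2 \ln n$ segments, and these cost $O(k_0^2 \ln n)$ more.
\end{IEEEproof}

\subsection{Arbitrary attacks}
\label{sec:all}

Colluders with memory can notice unequal biases. Here we keep the biases equal and create the ranks in the decoder, by letting higher ranks use the bits of lower ranks as side information. The scheme combines successive decoding with rateless decoding in the style of~\cite{lomnitz11}.

\begin{proposition} \label{prop:all}
For every $c \geq 2$ we have $\tau(\pall) < c/J_c$.
\end{proposition}

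\begin{IEEEproof}
\emph{Weights.} Let $\mu_k$ attain the maximum in~\eqref{eq:J}. As $J_k > 0$, it puts positive mass on $(0,1)$. Averaging a channel over permutations of its inputs preserves the law of $Y$ given $P$. It strictly increases the entropy of $Y$ given the inputs, unless the channel was already symmetric. So all minimizing channels against $\mu_k$ are symmetric. A channel that ignores one input is not symmetric, and it follows that $J_{k-1} > J_k$.

Let $R_i = I(X_i; Y | X_1, \dots, X_{i-1}, P)$, and take $P \sim \mu_c$. For a minimizing channel we have $\sum_i R_i = J_c$, and exchangeability gives $R_1 \leq \dots \leq R_c$. If $R_1 = R_2$, then $X_1$ and $X_2$ are independent given $(Y,P)$. Their covariance given $P$, which is zero, then equals the conditional variance of $\expn[X_1 | Y, P]$, so $R_1 = 0$. The $R_i$ are therefore not all equal, and $R_c > J_c/c$.

By compactness, there is a $\sigma > 0$ with $R_c \geq J_c/c + \sigma$ on a neighborhood of the minimizing channels, and $\sum_i R_i \geq J_c + \sigma$ outside it. For small $\delta > 0$, every channel thus satisfies
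\begin{align*}
\sum_{i=1}^c R_i + \delta R_c \geq F := J_c + \delta (J_c/c + \sigma),
\end{align*}
and $F < J_{c-1}$. Put $a_i = 1/F$ for $i < c$ and $a_c = (1 + \delta)/F$. For every $k \leq c$, with $P \sim \mu_k$, every channel has $\sum_{i \leq k} a_i R_i \geq 1$. Moreover $\sum_i a_i = (c + \delta)/F < c/J_c$.

\emph{Scores.} We now allow $f_i$ to depend on $x_1, \dots, x_{i-1}$ as well, and require~\eqref{eq:score}, with $b_i = p$, for all values of these bits. Fix $\eps > 0$ and $k$. For a given channel, let
\begin{align*}
r_i = \pr(x_i | x_1, \dots, x_{i-1}, y, p) / \pr(x_i | p),
\end{align*}
with $r_i = 1$ where this is undefined. The score $\ln(\xi + (1 - \xi) \min(r_i, 1/\xi))$ has mean at least $R_i - o(1)$ as $\xi \to 0$. The set of scores is convex, the set of channels is convex and compact, and the mean score is affine in each. By the minimax theorem, one choice of scores achieves $\expn \sum_{i \leq k} a_i f_i \geq 1 - \eps$ for all channels.

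\emph{The scheme.} Write each user's identity with $\lceil \log_2 n \rceil$ bits. In bucket $\nu \in \{1, \dots, N\}$, cut the identities into chunks of $\lambda_\nu = \lceil (\ln n)^{\nu/(N+1)} \rceil$ bits, padding the last chunk. The first undecoded chunk of a bucket is called \emph{open}. Once all its chunks are decoded, the resulting user is accused and the bucket is \emph{finished}. In each segment draw $P \sim \mu_k$. For every unfinished bucket and every possible value of its open chunk, draw an independent bit with mean $P$, and send it to the users of that bucket who have that value. Finished buckets receive zeros.

A \emph{guess} for bucket $\nu$ has two parts. The first is a set $B$ of $c$ buckets, containing $\nu$ and all finished buckets. The second is a value for the open chunk of each unfinished bucket in $B$ below $\nu$. Together with the decoded chunks, a guess determines for every past segment the rank of $\nu$ and the bits of the lower ranks. So it assigns to each value of the open chunk of $\nu$ a total score since that chunk was opened. We decode a value as soon as this total exceeds $(1 + \eps) \lambda_\nu \ln 2$ for some guess.

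\emph{Errors.} Until the first error all decoded chunks are correct. A guess is then described by $B$, the positions of the open chunks, and the guessed values. Since $\ln \ln n = o(\lambda_1)$ and $\lambda_{\nu-1} = o(\lambda_\nu)$, there are $2^{o(\lambda_\nu)}$ descriptions. Fix a description and a wrong value for bucket $\nu$, where in an innocent bucket every value is wrong. Compute its scores using the true values for the earlier chunks of the lower buckets, and stop at the first error or when the description becomes outdated. No colluder receives the bits of the wrong value, so the exponential of the total is a nonnegative supermartingale. By Ville's inequality and a union bound, the probability of any error is at most
\begin{align*}
\sum_\nu 2^{(1 + o(1)) \lambda_\nu} \, 2^{-(1 + \eps) \lambda_\nu} \to 0.
\end{align*}

\emph{Length.} Give each colluder the scores computed from the true guess and his true chunk values. Each chunk contributes at most $(1 + \eps) \lambda_\nu \ln 2 + O(1)$, so his total is at most $(1 + \eps + o(1)) \ln n$. Given the past and $P$, the colluders' bits are independent with mean $P$, and their channel does not depend on $P$. Lemma~\ref{lem:potential}, with $k_0 = 0$ and weights $a_i/(1 - \eps)$, gives $\tau(\pall) \leq \frac{1 + \eps}{1 - \eps} \sum_i a_i$. For small $\eps$ this is less than $c/J_c$.
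\end{IEEEproof}


\section{Discussion}
\label{sec:disc}

Against symmetric attacks, dynamic tracing raises the asymptotic capacity by a factor $2/\kappa \approx 1.30$. Feedback alone does not shorten the search for the whole coalition (Proposition~\ref{prop:alpha}), and neither do disconnections with a fixed bias-based code~\cite{laarhoven15}. The gain appears when the encoder directs information toward the colluders who are to be caught first. Both halves of the static saddle point then change: a common arcsine bias is replaced by rank-dependent biases, and the interleaving attack by an S-shaped curve.

The assumptions on the attack matter more here than in the static game. In~\eqref{eq:J} a restriction to symmetric channels costs the colluders nothing, because their bits are exchangeable. With unequal biases this argument is lost. A coalition that remembers its bits and treats its members differently could estimate the ranks and shield the highest ones. The upper bounds of Theorem~\ref{thm:main} and Proposition~\ref{prop:mem} do not cover such a coalition. Proposition~\ref{prop:all} does, but it gives no gain that is uniform in $c$.


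\section{Open problems}
\label{sec:open}

\subsection{Memoryless attacks}

Proposition~\ref{prop:mem} leaves a gap between $\kappa$ and $2 - \delta$. A memoryless coalition learns about the ranks only by seeing who has been disconnected. Is this enough to push the constant above $\kappa$?

\subsection{Codes generated in advance}

Our encoder uses feedback only to locate the guilty buckets and to update their ranks. A code generated in advance could give each user a random priority, and vary the biases on a fixed schedule. What is the optimal constant for such codes against symmetric attacks, when disconnections are allowed?

\subsection{Larger alphabets}

For $q$-ary codes the weighted variance in~\eqref{eq:V} becomes a weighted covariance matrix, and the game for one segment no longer reduces to a single integral. It remains to find the analogue of $\kappa$ and its behavior for large $q$.


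\end{document}
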